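\documentclass[11pt]{amsart}
\usepackage[letterpaper, hmargin=1.25in, vmargin=1in]{geometry}
\usepackage{amsmath, amssymb, booktabs}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\RemEnd}{\hfill$\triangle$}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title[The Worst-Case Distance for a Random Constant]{The Worst-Case Distance of Range Reduction for a Random Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65G50, 65D20, 11K60, 60G70}
\keywords{Floating-point arithmetic, range reduction, worst cases, metric Diophantine approximation.}

\begin{abstract}
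The precision needed by a Payne--Hanek range reduction is set by the worst-case distance $W$: the smallest distance from $x\alpha$ to a positive integer, where $1/\alpha$ is the modulus and $x$ runs over a floating-point format. This distance is found by a search, one constant at a time, and its size is usually explained by treating the inputs as independent. We determine its asymptotic distribution for binary formats when $\alpha$ is uniform in $[1/4,1/2)$. For precision $p$ and inputs below $2^E$, the probability that $\lambda_p E W \ge t$ is $e^{-t} + O(\ln E/E)$, uniformly in $p$ and $t$, where $\lambda_p \sim (4/\pi^2)2^p$ is an explicit sum. As $p$ and $E$ grow, the mean of $W$ is therefore asymptotic to $\pi^2/4$ times the independence estimate. A multiplicative form of the estimate holds for $t$ up to a small multiple of $E$. We deduce bounds valid for almost every constant in all large formats with $E$ at least a large multiple of $\ln p$, and we quantify the cost of sharing a table entry between binades. Nothing is proved about the particular constant $1/\pi$, whose binary32 and binary64 worst cases are $0.89$ and $1.12$ times the predicted mean.
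\end{abstract}

\maketitle

\section{Introduction} \label{sec:Intro}

Reducing a floating-point input $x$ modulo a constant $1/\alpha$ amounts to splitting the product $x\alpha$ as:
\begin{equation}
x\alpha = k + u, \qquad k \in \Z, \quad |u| \le 1/2.
\end{equation}
For trigonometric functions $\alpha = 2^N/\pi$, and for large $x$ the Payne--Hanek algorithm~\cite{PH} obtains $u$ from a short window of the bits of $\alpha$. Truncating the window causes an absolute error on $u$. The length needed for a given relative accuracy thus depends on how small $|u|$ can be. For the positive binary numbers $\F$ of precision $p$, restricted to inputs below $2^E$, this is measured by the \emph{worst-case distance}:
\begin{equation} \label{eq:W}
W = W_{p,E}(\alpha) = \min\bigl\{ |x\alpha - k| : x \in \F,\ x < 2^E,\ k \in \Z,\ k \ge 1 \bigr\}.
\end{equation}
For example, binary64 has $p = 53$ and $E = 1024$.

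Ly's branch-free reduction~\cite{Ly} is designed around this quantity. That paper observes that the distance for the modulus $\pi/2^N$ is $w_N = W_{p,E+N}(1/\pi)$, and checks that it takes a single value $w^*$ for $N \le 15$. From $w^*$ it derives the number $L$ of limbs and the number $M$ of binades that may share a table entry. The value of $w^*$ comes from a continued fraction search, which goes back to Kahan and McDonald (see~\cite{Ng, Sm, Mu}). The search does not tell us whether $\pi$ is a lucky or an unlucky constant. Nor does it say what to expect for another format, or for another modulus, such as one supplied to a library generator~\cite{Ziv}. We therefore ask: \emph{how is $W$ distributed as the constant varies?}

The customary estimate of $W$ (cf.~\cite{Ng, Mu}) regards the residuals of the $2^{p-1}E$ inputs in $[1,2^E)$ as independent and uniform, which gives $W \approx 2^{-p}/E$. Brisebarre et al.~\cite{BDKMR} use equidistribution and Khintchine's theorem to describe typical reduced arguments. However, the residuals are far from independent, since roughly $E + p$ bits of $\alpha$ determine all of them to $p$ bits.

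Several related problems have been solved in number theory. For a single exponent, the limit law of $Q \min_{1 \le m \le Q} \|m\alpha\|$, with $\|\cdot\|$ the distance to the nearest integer, is classical~\cite{FN, Ke}. It has bounded support by Dirichlet's theorem. Allowing all exponents leads to the setting of the $2$-adic Littlewood conjecture. There, Bugeaud, Haynes and Velani~\cite{BHV} decide when an inequality has infinitely many solutions for almost every $\alpha$, which does not describe the minimum over a given format. Bj\"orklund and Gorodnik~\cite{BG} prove Poisson and Weibull laws for comparable minima over real lattices. They require dimension at least three and a sparse set of scales, whereas our lattices are planar and every binade counts. Finally, for fixed $p$ the problem is one of escape through a hole under the doubling map, the setting of the perturbation formula of Keller and Liverani~\cite{KL}. Here the hole has about $4^p$ components, and practical formats have $E$ far below $2^p$, so uniformity in $p$ is essential.

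In this paper, we answer the question for $\alpha$ uniform in $[1/4,1/2)$, the binade of $1/\pi$. With $\varphi$ denoting Euler's function, let:
\begin{equation} \label{eq:lambda}
\lambda_p = \sum_{2^{p-1} \le m < 2^p} \frac{\varphi(2m)}{m} = \frac{4}{\pi^2}\, 2^p + O(p).
\end{equation}
We prove that for some $c > 0$, all $p \ge 2$, all $E \ge 3$ and all $0 < t \le cE$:
\begin{equation} \label{eq:Law}
\PP\bigl( \lambda_p E\, W \ge t \bigr) = \exp\Bigl( -t + O\Bigl( (1+t)\, \frac{t}{E} \ln\frac{E}{t} \Bigr) \Bigr).
\end{equation}
No relation between $p$ and $E$ is assumed. To our knowledge, this is the first limit law for the worst case over a whole format. It shows that the customary estimate has the right order, and that for large formats it is too small by the factor $\pi^2/4 \approx 2.47$. This factor comes from $\zeta(2)$ and is unrelated to the period of the sine.

\subsection{The Proof at a Glance}

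We scan the binades upwards, and call a binade \emph{hit} if it contains a new input whose residual is below a threshold $w$. The aim is to compute the probability of a hit, given that none has occurred so far. Writing $\rho = 2^p w$, the argument has three phases:
\begin{itemize}
\item \textbf{Phase 1: Removing inherited cases.} If $k$ is even, or shares an odd factor with the significand of $x$, then a smaller input has a smaller residual. A fraction $\frac12 \cdot \frac{8}{\pi^2}$ of the pairs $(x,k)$ remains, and their ratios $k/x$ are well separated.
\item \textbf{Phase 2: Forgetting the past.} Hits in binade $\ell$ are decided near bit $p + \ell$ of $\alpha$. We fix the bits of $\alpha$ up to $O(\ln(1/\rho))$ places before that position, and count the possible hits as points of a planar lattice. The count has its expected value unless the lattice contains a very short vector. The effective memory of the process is thus $O(\ln(1/\rho))$ binades, however large $p$ is.
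\item \textbf{Phase 3: Conditioning on survival.} Short vectors must remain rare among the constants that have avoided all hits, although these may form an exponentially small set. A vector of size $2^{-s}$ can be tested $2s$ binades back. Its probability decays much faster in $s$ than the probability of surviving those binades.
\end{itemize}
The rounding to dyadic cells and the first induction in Phase~3 follow Peres and Schlag~\cite{PS}, whose method was applied to Littlewood-type problems in~\cite{BM}. That induction bounds the conditional probability of a hit from above, up to a constant factor. The rest of our argument finds its asymptotic value.

Section~\ref{sec:Not} fixes the notation. Sections~\ref{sec:Prim} and~\ref{sec:Cell} carry out the first two phases, and Section~\ref{sec:Main} proves the general theorem and~\eqref{eq:Law}. Section~\ref{sec:Limbs} applies them to limbs and exponent grouping. Section~\ref{sec:Pi} compares the law with the values for $\pi$, and Section~\ref{sec:Rem} discusses what is left open.

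\section{Notations and Conventions} \label{sec:Not}

We use the following throughout:
\begin{itemize}
\item $p \ge 2$ is the precision, $Q = 2^p$, and $\F = \{ m 2^e : m, e \in \Z,\ Q/2 \le m < Q \}$. The integer significand $m$ of $x \in \F$ is written $m_x$.
\item Binade $\ell$ is $\F \cap [2^\ell, 2^{\ell+1})$. Its elements are $x = m_x \beta_\ell$, where $\beta_\ell = 2^{\ell-p+1}$.
\item $\Omega$ is a fixed dyadic subinterval of $[1/4,1/2)$, and $\PP$ is the uniform probability on $\Omega$. One may take the whole interval, or prescribe a fixed number of leading bits of $\alpha$. Lebesgue measure is written $|\cdot|$, and finite sets are ignored.
\item Implied constants in $O(\cdot)$, $\ll$ and $\asymp$ depend only on $|\Omega|$. In particular, they never depend on $p$ or $E$.
\item $h_j = 2^{-p-j}$ for $j \in \Z$. A \emph{cell of order $j$} is a dyadic subinterval of $\Omega$ of length $\min(h_j, |\Omega|)$. For $j \ge 0$ this length is $\asymp h_j$.
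\item $\kappa(m) = \varphi(2m)/m = \sum_{d \mid m,\ d \text{ odd}} \mu(d)/d$, where $\mu$ is the M\"obius function. The integers coprime to $2m$ have density $\kappa(m)/2$.
\end{itemize}

Since $\sum_{d \text{ odd}} \mu(d)/d^2 = 8/\pi^2$, we have for $Q/2 \le y \le Q$ (cf.~\cite[Lemma~2]{BHV}):
\begin{equation} \label{eq:A}
\begin{aligned}
A(y) := \sum_{Q/2 \le m < y} \kappa(m)
&= \sum_{d < Q,\ d \text{ odd}} \frac{\mu(d)}{d} \Bigl( \frac{y - Q/2}{d} + O(1) \Bigr) \\
&= \frac{8}{\pi^2} \Bigl( y - \frac{Q}{2} \Bigr) + O(p).
\end{aligned}
\end{equation}
Taking $y = Q$ gives~\eqref{eq:lambda}. Also $Q \ll \lambda_p \le Q/2$.

We need three standard facts from the geometry of numbers. They follow from Minkowski's second theorem and the existence of a reduced basis (see~\cite{Cas}).

\begin{Lem} \label{lem:lattice}
Let a planar lattice have covolume $\Delta$ and successive minima $\sigma_1 \le \sigma_2$ in the sup norm. Then:
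\begin{itemize}
\item[a.] $\Delta/2 \le \sigma_1\sigma_2 \le \Delta$.
\item[b.] It has a fundamental parallelogram of diameter $O(\sigma_2)$.
\item[c.] For $r \ge \sigma_1$, it has $O(r/\sigma_1 + r^2/\Delta)$ points of norm at most $r$.
\end{itemize}
\end{Lem}

\section{Primitive Pairs and Their Targets} \label{sec:Prim}

\begin{Def}
A \emph{pair} $(x,k)$ consists of $x \in \F$ and an integer $k \ge 1$. Its \emph{center} is $k/x$, and its binade is that of $x$. It is \emph{primitive} if $\gcd(k, 2m_x) = 1$.
\end{Def}

\begin{Lem} \label{lem:prim}
Primitive pairs have the following properties:
\begin{itemize}
\item[a.] If $E \ge 3$ and $\alpha \in \Omega$, then $W \le 1/Q$, and the minimum in~\eqref{eq:W} is attained at a primitive pair with $x \ge 1$.
\item[b.] The centers of two distinct primitive pairs in binades $j \le \ell$ are more than $h_\ell/2$ apart.
\end{itemize}
\end{Lem}

\begin{proof}
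The element $x \in \F$ nearest to $1/\alpha \in (2,4]$ has $|x\alpha - 1| \le 1/Q$, whereas every pair with $x < 1$ has $|x\alpha - k| > 1/2$. So the minimum exists, and every minimizer has $x \ge 1$. Given a minimizer, write $x = m'2^e$ and $k = k'2^a$ with $m', k'$ odd, and let $g = 2^a \gcd(m',k')$. Then $(x/g, k/g)$ is a primitive pair with distance $W/g \le W$. This proves (a).

For (b), let $(x,k)$ and $(x',k')$ be primitive, in binades $j$ and $\ell$. If their centers agree, then $k\, m_{x'} 2^{\ell-j} = k' m_x$. Primitivity gives $k \mid k'$ and $k' \mid k$, so the pairs are equal. Otherwise $kx' - k'x$ is a nonzero multiple of $\beta_j$, and:
\[
\Bigl| \frac{k}{x} - \frac{k'}{x'} \Bigr| \ge \frac{\beta_j}{xx'} > \frac{2^{j-p+1}}{2^{j+\ell+2}} = \frac{h_\ell}{2}. \qedhere
\]
\end{proof}

To handle exponent grouping later, we let the threshold depend on the input.

\begin{Def}
A \emph{threshold of size $\rho$} is a function $w : \F \cap [1,2^E) \to [0, \rho/Q]$ that is monotone on each binade. A \emph{hit} is a primitive pair with $1 \le x < 2^E$ and $|x\alpha - k| < w(x)$. We set:
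\begin{equation} \label{eq:Lambda}
\Lambda_\ell = \sum_{x \text{ in binade } \ell} \kappa(m_x)\, w(x) \le \frac{\rho}{2}, \qquad \Lambda = \sum_{\ell=0}^{E-1} \Lambda_\ell.
\end{equation}
\end{Def}

Until the end of the proof of Proposition~\ref{prop:hazard}, we fix a threshold of size $\rho = 2^{-n}$, where the integer $n$ is sufficiently large in terms of $|\Omega|$.

A primitive pair in binade $\ell$ is a hit exactly when $\alpha$ lies in the open interval with center $k/x$ and radius $w(x)/x \le \rho h_\ell$. We round the endpoints of these intervals to multiples of $\rho^2 h_\ell = h_{\ell+2n}$, either all outwards or all inwards, and call the resulting intervals \emph{targets}. A target may be empty. Everything below holds for both choices of rounding.

Each target lies within $2\rho h_\ell$ of its center and has length $2w(x)/x + O(\rho^2 h_\ell)$. By Lemma~\ref{lem:prim}(b), the targets of one binade are disjoint. Let $B_\ell$ be their union, intersected with $\Omega$, and define:
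\[
G_\ell = \Omega \setminus (B_0 \cup \dots \cup B_{\ell-1}), \qquad q_\ell = \PP(G_\ell),
\]
with $G_\ell = \Omega$ for $\ell \le 0$. The purpose of the rounding is that:
\begin{equation} \label{eq:Meas}
G_{j-2n} \text{ is a union of cells of order } j, \quad \text{for every integer } j \le E.
\end{equation}

\begin{Lem} \label{lem:crude}
Let $0 \le \ell < E$.
\begin{itemize}
\item[a.] Every interval $I$ satisfies $|B_\ell \cap I| \ll \rho\, (|I| + h_\ell)$.
\item[b.] If $0 \le j < \ell$, every cell $I$ of order $j$ satisfies $|B_j \cap B_\ell \cap I| \ll \rho^2 |I|$.
\end{itemize}
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:prim}(b), the interval $I$ meets $O(1 + |I|/h_\ell)$ targets of binade $\ell$. Each has length at most $4\rho h_\ell$, which gives (a).

For (b), we may assume that $B_j$ meets $B_\ell$. Then two centers are within $2\rho(h_j + h_\ell) \le 3\rho h_j$ of each other, so Lemma~\ref{lem:prim}(b) forces $h_\ell < 6\rho h_j$. The cell $I$ meets $O(1)$ targets of binade $j$. Applying (a) to each of them gives:
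\[
|B_j \cap B_\ell \cap I| \ll \rho\, (4\rho h_j + h_\ell) \ll \rho^2 h_j \ll \rho^2 |I|. \qedhere
\]
\end{proof}

\begin{Rem} \label{rem:repel}
The inequality $h_\ell < 6\rho h_j$ shows that two hits are always more than $n - 3$ binades apart. So neighboring binades are strongly dependent even after the inherited cases have been removed. \RemEnd
\end{Rem}

\section{Counting Targets Inside a Cell} \label{sec:Cell}

In this section we fix a binade $\ell$ with $6n \le \ell < E$, write $\beta = \beta_\ell$, and consider the cells $I = [a, a + |I|)$ of order $\ell - 4n$. Since $n$ is large, they satisfy:
\begin{equation} \label{eq:CellSize}
|I| = \rho^{-4} h_\ell, \qquad 2^{-\ell} = \rho^4 Q\, |I|, \qquad \eta := \beta |I| = \frac{2}{\rho^4 Q^2}.
\end{equation}
We call $I$ \emph{degenerate} if there are integers $m, k$ with:
\begin{equation} \label{eq:Deg}
1 \le m \le \rho^3 Q, \qquad |m\beta a - k| \le \frac{2}{\rho Q}.
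\end{equation}

\begin{Lem} \label{lem:count}
If $I$ is not degenerate, then $|B_\ell \cap I| = \bigl( \Lambda_\ell + O(n\rho^2) \bigr) |I|$.
\end{Lem}

\begin{proof}
For $Q/2 \le y \le Q$, let $S(y)$ be the sum of $2/x$ over the primitive pairs of binade $\ell$ with $m_x < y$ and $k/x \in I$. We first show that:
\begin{equation} \label{eq:S}
S(y) = \bigl( A(y) + O(n\rho Q) \bigr) |I|.
\end{equation}

\textbf{Case 1: $Q \le \rho^{-2}$.} Fix $x = m\beta$. By inclusion--exclusion over the $O(\sqrt{m})$ divisors of $2m$, the interval $xI$ contains $\frac12 x|I|\kappa(m) + O(\sqrt{m})$ integers coprime to $2m$. Multiplying by $2/x$ and summing over $m$ gives:
\[
S(y) = A(y)|I| + O(Q^{3/2} 2^{-\ell}).
\]
By~\eqref{eq:CellSize} and $Q^{3/2} \le \rho^{-3}$, the error is $O(\rho Q |I|)$.

\textbf{Case 2: $Q > \rho^{-2}$.} Consider the lattice $\mathcal{L}$ of the points:
\[
(\xi, \zeta) = \Bigl( \frac{m}{Q},\ \frac{k - m\beta a}{Q\eta} \Bigr), \qquad (m,k) \in \Z^2.
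\]
Its covolume is $1/(Q^2\eta) = \rho^4/2$. A nonzero point with $m = 0$ has $|\zeta| \ge \rho^4 Q/2 > \rho^3$. A point with $m \ne 0$ and norm at most $\rho^3$ would, up to sign, satisfy~\eqref{eq:Deg}. Hence, using Lemma~\ref{lem:lattice}(a):
\[
\sigma_1 > \rho^3, \qquad \sigma_2 < \rho.
\]
For $x = m\beta$, the conditions $Q/2 \le m < y$ and $k/x \in I$ describe the trapezoid:
\[
\mathcal{R} = \{ 1/2 \le \xi < y/Q,\ \ 0 \le \zeta < \xi \}, \qquad \iint_{\mathcal{R}} \frac{d\xi\, d\zeta}{\xi} = \frac{y}{Q} - \frac12.
\]
Since $2/x = 2^{-\ell}/\xi$, M\"obius inversion gives:
\[
S(y) = 2^{-\ell} \sum_{d \text{ odd}} \mu(d)\, S_d,
\]
where $S_d$ is the sum of $1/\xi$ over the points of $\mathcal{L} \cap \mathcal{R}$ with $m \in d\Z$ and $k \in d + 2d\Z$.

These congruences define a translate of a lattice that has covolume $d^2\rho^4$ and contains $2d\mathcal{L}$. By Lemma~\ref{lem:lattice}(b), the plane is tiled by parallelograms of area $d^2\rho^4$ and diameter $O(d\rho)$, one for each point of the translate. Suppose $d \le 1/\rho$. The tiles meeting the boundary of $\mathcal{R}$ have total area $O(d\rho)$, and $1/\xi$ varies by $O(d\rho)$ on each tile inside $\mathcal{R}$. Therefore:
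\[
S_d = \frac{1}{d^2\rho^4} \Bigl( \frac{y}{Q} - \frac12 + O(d\rho) \Bigr) \qquad (d \le 1/\rho).
\]
For larger $d$, each point counted in $S_d$ is $d$ times a nonzero point of $\mathcal{L}$ of norm at most $1/d$. So $S_d = 0$ for $d > 1/\sigma_1$, and in particular for $d \ge \rho^{-3}$. Lemma~\ref{lem:lattice}(c) then gives:
\[
\sum_{d > 1/\rho} S_d \ll \sum_{1/\rho < d < \rho^{-3}} \Bigl( \frac{1}{d\rho^3} + \frac{1}{d^2\rho^4} \Bigr) \ll n\rho^{-3}.
\]
The sum of $\mu(d)/d^2$ over odd $d \le 1/\rho$ is $8/\pi^2 + O(\rho)$. Collecting the terms, we obtain:
\[
S(y) = 2^{-\ell}\rho^{-4} \Bigl( \frac{8}{\pi^2} \Bigl( \frac{y}{Q} - \frac12 \Bigr) + O(n\rho) \Bigr).
\]
Now $2^{-\ell}\rho^{-4} = Q|I|$ and $p \ll \sqrt{Q} < \rho Q$, so~\eqref{eq:A} yields~\eqref{eq:S}.

In both cases, $w$ is monotone on the binade and bounded by $\rho/Q$. Partial summation in~\eqref{eq:S} thus gives, over the primitive pairs of binade $\ell$:
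\[
\sum_{k/x \in I} \frac{2w(x)}{x} = \bigl( \Lambda_\ell + O(n\rho^2) \bigr) |I|.
\]
This sum differs from $|B_\ell \cap I|$ in two ways. Rounding changes each of its $O(|I|/h_\ell)$ terms by $O(\rho^2 h_\ell)$. The $O(1)$ centers within $2\rho h_\ell$ of an endpoint of $I$ account for $O(\rho h_\ell)$. Both errors are $O(\rho^2 |I|)$.
\end{proof}

The degenerate cells are rare. We need this locally, at a scale that depends on the size of $m$ in~\eqref{eq:Deg}.

\begin{Lem} \label{lem:deg}
The degenerate cells are covered by sets $Z_s \subset \Omega$, indexed by the integers $s \ge 3n$, such that every cell $J$ of order $\ell - 2s$ satisfies:
\[
|Z_s \cap J| \ll 2^{n-s} |J|.
\]
\end{Lem}

\begin{proof}
Let $\alpha$ lie in a degenerate cell, and take $m, k$ as in~\eqref{eq:Deg}. After division by their greatest common divisor, we may assume that they are coprime. Since $m\eta \le 2/(\rho Q)$, we have:
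\begin{equation} \label{eq:Deg2}
|m\beta\alpha - k| \le \frac{4}{\rho Q}.
\end{equation}
On the other hand, $m\beta\alpha \ge \beta/4 = 2^{\ell-1}/Q \ge 8/(\rho Q)$, because $\ell \ge 6n$. Thus $0 < k \le \frac32 m\beta\alpha < m\beta$, and so $m\beta > 1$.

Let $Z_s$ be the set of $\alpha \in \Omega$ that satisfy~\eqref{eq:Deg2} for some coprime integers $m, k$ with:
\[
2^{-s-1}Q < m \le 2^{-s}Q, \qquad m\beta > 1.
\]
The sets with $s \ge 3n$ cover the degenerate cells. Put $H = h_{\ell-2s} = 2^{2s+1}/(Q^2\beta)$. The set $Z_s$ is a union of intervals centered at points $k/(m\beta)$. These points are at least $2^{2s}/(Q^2\beta) = H/2$ apart, and the radii are:
\[
\frac{4}{\rho Q m\beta} < 4 \cdot 2^{n-s} H \le H.
\]
As $|J| \le H$, the cell $J$ meets $O(1)$ of the intervals, so $|Z_s \cap J| \ll 2^{n-s}H$.

It remains to compare $H$ with $|J| = \min(H, |\Omega|)$. If $Z_s$ is nonempty, then $1 < m^2\beta \le 2^{-2s}Q^2\beta = 2/H$. Hence $H < 2$, and $H \ll |J|$.
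\end{proof}

\section{The Distribution of the Worst Case and Its Proof} \label{sec:Main}

We can now compute the probability of reaching a target in binade $\ell$, given that all earlier targets were missed.

\begin{Prop} \label{prop:hazard}
There is a constant $C$, depending only on $|\Omega|$, with the following properties:
\begin{enumerate}
\item \textbf{Slow Decay:} For every $\ell < E$, we have $q_{\ell+1} \ge (1 - C\rho)\, q_\ell$.
\item \textbf{Asymptotic Rate:} For $6n \le \ell < E$, we have:
\[
q_{\ell+1} = \bigl( 1 - \Lambda_\ell + O(n\rho^2) \bigr)\, q_\ell.
\]
\end{enumerate}
\end{Prop}

\begin{proof}
\emph{Proof of (1):} The claim is trivial for $\ell < 0$, and we continue by induction. By Lemma~\ref{lem:crude}(a), we can choose $C$ so that $|B_\ell \cap I| \le \frac12 C\rho |I|$ for all $\ell \ge 0$ and all cells $I$ of order $\ell$. By~\eqref{eq:Meas}:
\[
q_\ell - q_{\ell+1} = \PP(B_\ell \cap G_\ell) \le \PP(B_\ell \cap G_{\ell-2n}) \le \tfrac12 C\rho\, q_{\ell-2n}.
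\]
The induction hypothesis gives $q_{\ell-2n} \le (1 - C\rho)^{-2n} q_\ell \le 2q_\ell$, since $n\rho$ is small. This proves (1), and with it:
\begin{equation} \label{eq:Back}
q_\ell \le q_{\ell-i} \le e^{2C\rho i}\, q_\ell \qquad (i \ge 0,\ \ell \le E).
\end{equation}

\emph{Proof of (2):} Let $G = G_{\ell-6n}$. By~\eqref{eq:Meas} it is a union of cells of order $\ell - 4n$, and by~\eqref{eq:Back}:
\begin{equation} \label{eq:G}
\PP(G) = \bigl( 1 + O(n\rho) \bigr)\, q_\ell.
\end{equation}

First, we replace $G_\ell$ by $G$. The difference $G \setminus G_\ell$ is the union of the sets $B_j \cap G_j$ for $\ell - 6n \le j < \ell$. Using $G_j \subset G_{j-2n}$, then~\eqref{eq:Meas}, Lemma~\ref{lem:crude}(b) and~\eqref{eq:Back}, we get:
\begin{equation} \label{eq:Recent}
\begin{aligned}
0 \le \PP(B_\ell \cap G) - \PP(B_\ell \cap G_\ell)
&\le \sum_{j=\ell-6n}^{\ell-1} \PP(B_\ell \cap B_j \cap G_{j-2n}) \\
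&\ll \sum_{j=\ell-6n}^{\ell-1} \rho^2 q_{j-2n} \ll n\rho^2 q_\ell.
\end{aligned}
\end{equation}

Next, we bound the degenerate part of $G$. For $s \ge 3n$, the set $G$ is contained in $G_{\ell-2s-2n}$, which is a union of cells of order $\ell - 2s$. Lemma~\ref{lem:deg} and~\eqref{eq:Back} give:
\[
\sum_{s \ge 3n} \PP(Z_s \cap G) \ll \sum_{s \ge 3n} 2^{n-s} q_{\ell-2s-2n} \le q_\ell \sum_{s \ge 3n} 2^{n-s} e^{4C\rho(s+n)} \ll \rho^2 q_\ell.
\]
Here the last series is geometric, with first term $\rho^2 e^{16Cn\rho} \ll \rho^2$ and ratio $e^{4C\rho}/2 \le 3/4$.

Lemma~\ref{lem:count} applies to all the other cells of $G$. With~\eqref{eq:G} and $\Lambda_\ell \le \rho/2$, it follows that:
\[
\PP(B_\ell \cap G) = \bigl( \Lambda_\ell + O(n\rho^2) \bigr) \PP(G) + O(\rho^2 q_\ell) = \bigl( \Lambda_\ell + O(n\rho^2) \bigr)\, q_\ell.
\]
Together with~\eqref{eq:Recent}, this proves (2).
\end{proof}

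\begin{Thm}[Probability of No Hit for a General Threshold] \label{thm:main}
There is $\rho_0 > 0$, depending only on $|\Omega|$, such that the following holds. For all $p \ge 2$, $E \ge 1$ and $0 < \rho \le \rho_0$, and every threshold of size $\rho$, with $\Lambda$ as in~\eqref{eq:Lambda}:
\[
\PP(\text{\rm there is no hit}) = \exp\Bigl( -\Lambda + O\Bigl( (1 + E\rho)\, \rho \ln\frac{1}{\rho} \Bigr) \Bigr).
\]
\end{Thm}

\begin{proof}
Increasing $\rho$ by a factor below $2$, we may assume that $\rho = 2^{-n}$ with $n$ large. By Proposition~\ref{prop:hazard}, $\ln(q_{\ell+1}/q_\ell)$ equals $-\Lambda_\ell + O(\rho)$ for $0 \le \ell < 6n$, and $-\Lambda_\ell + O(n\rho^2)$ for $\ell \ge 6n$. Summing over $0 \le \ell < E$ gives:
\[
\ln q_E = -\Lambda + O(n\rho + En\rho^2).
\]
The probability of no hit lies between the values of $q_E$ for outward and for inward rounding, and both satisfy this estimate.
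\end{proof}

\begin{Cor}[Law of the Worst-Case Distance] \label{cor:law}
Let $p \ge 2$ and $E \ge 3$, and set $T = T_{p,E} = \lambda_p E\, W_{p,E}$. The limits below are taken as $E \to \infty$, with $p$ varying arbitrarily.
\begin{enumerate}
\item \textbf{Tail Estimate:} There is $c > 0$, depending only on $|\Omega|$, such that~\eqref{eq:Law} holds for $0 < t \le cE$.
\item \textbf{Exponential Law and Mean:} We have:
\begin{gather*}
\sup_{t \ge 0} \bigl| \PP(T \ge t) - e^{-t} \bigr| \ll \frac{\ln E}{E}, \\
\int_\Omega W \, d\PP = \frac{\pi^2}{4} \cdot \frac{2^{-p}}{E} \Bigl( 1 + O\Bigl( \frac{\ln E}{E} + \frac{p}{2^p} \Bigr) \Bigr).
\end{gather*}
\item \textbf{Number of Bad Cases:} For fixed $t > 0$, the number of hits for the constant threshold $t/(\lambda_p E)$ converges in law to a Poisson variable of mean $t$.
\item \textbf{Position of the Worst Case:} For fixed $0 < \theta < 1$, the probability that $W_{p,\lceil \theta E \rceil} = W_{p,E}$ tends to $\theta$.
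\end{enumerate}
\end{Cor}

\begin{proof}
\emph{Proof of (1):} By Lemma~\ref{lem:prim}(a), $T \ge t$ means that the constant threshold $w = t/(\lambda_p E)$ has no hit. Apply Theorem~\ref{thm:main} with $\Lambda = t$ and $\rho = Qw$, noting that $2t/E \le \rho \ll t/E$.

\emph{Proof of (2):} Let $R(t)$ be the error term in the exponent of~\eqref{eq:Law}. After decreasing $c$, we have $|R(t)| \le (1+t)/2$ for $0 < t \le cE$. In that range:
\[
\bigl| \PP(T \ge t) - e^{-t} \bigr| \le |R(t)|\, e^{-t + |R(t)|} \ll |R(t)|\, e^{-t/2} \ll \frac{\ln E}{E}\, e^{-t/4}.
\]
For $t > cE$, both $e^{-t}$ and $\PP(T \ge t) \le \PP(T \ge cE)$ are $O(e^{-cE/2})$. This gives the first claim. Since $T \le E$ by Lemma~\ref{lem:prim}(a), integration over $t$ shows that $T$ has mean $1 + O(\ln E/E)$. The second claim now follows from~\eqref{eq:lambda}.

\emph{Proof of (3):} Divide the binades into a fixed number $r$ of runs of nearly equal length. Apply Theorem~\ref{thm:main} with the threshold set to zero outside any $i$ chosen runs. The probability that these runs contain no hit tends to $e^{-it/r}$. By inclusion--exclusion, the number of runs containing a hit converges to a binomial variable with parameters $r$ and $1 - e^{-t/r}$.

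A binade contains at most one hit. By Lemma~\ref{lem:crude}(b) with outward rounding, two given binades both contain one with probability $O(t^2/E^2)$. So some run contains two hits with probability $O(t^2/r)$, and we conclude by letting $r \to \infty$.

\emph{Proof of (4):} Let $W'$ and $W''$ be the minima of $|x\alpha - k|$ over the primitive pairs in the binades $0 \le \ell < \theta E$ and $\theta E \le \ell < E$, respectively. Theorem~\ref{thm:main}, with a constant threshold on each range, gives for $t', t'' > 0$:
\[
\PP\bigl( \lambda_p E W' \ge t',\ \lambda_p E W'' \ge t'' \bigr) \longrightarrow e^{-\theta t' - (1-\theta)t''}.
\]
The two normalized minima thus converge jointly to independent exponential variables of rates $\theta$ and $1 - \theta$. By Lemma~\ref{lem:prim}(a), for large $E$ the event in (4) is $W' \le W''$, and its probability tends to $\theta$.
\end{proof}

Because~\eqref{eq:Law} has no additive error term, it can be summed over formats. This gives a statement about a single constant.

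\begin{Cor}[One Constant in All Large Formats] \label{cor:as}
For every $\varepsilon > 0$ there is $K > 0$ with the following property. For almost every $\alpha \in [1/4,1/2)$, all $p \ge p_0(\alpha,\varepsilon)$ and all $E \ge K \ln p$:
\[
(p \ln E)^{-1-\varepsilon} \le T_{p,E}(\alpha) \le (1+\varepsilon) \ln(p \ln E).
\]
\end{Cor}

The lower bound is a routine first-moment statement, like the convergence case of~\cite{BHV}. The upper bound is the new part. It improves the bound $W \le 2^{-p}$ by a factor of order $E/\ln(p \ln E)$ in all these formats at once.

\begin{proof}
Take $\Omega = [1/4,1/2)$, fix $0 < \delta < 1$, and let $E_j = \lceil (1+\delta)^j \rceil$ for $j \ge 1$. We consider the indices $(p,j)$ with $E_j \ge \frac13 K \ln p$, for which $j \to \infty$ as $p \to \infty$. Put:
\[
t^+ = (1+\delta)\ln(pj), \qquad t^- = (pj)^{-1-\delta}.
\]
Then $t^+/E_j \le 6/K + 2\ln j/E_j$. If $K$ and $p$ are large in terms of $\delta$, estimate~\eqref{eq:Law} gives:
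\begin{gather*}
\PP(T_{p,E_j} \ge t^+) \le e^{-(1-\delta/3)t^+} \le (pj)^{-1-\delta/3}, \\
\PP(T_{p,E_j} < t^-) \ll t^- \ln(1/t^-).
\end{gather*}
Both bounds are summable over $(p,j)$. By the Borel--Cantelli lemma, almost surely $t^- \le T_{p,E_j} < t^+$ for all these indices once $p$ is large.

Given $E \ge K \ln p$, choose $j$ with $E_j \le E < E_{j+1}$. For large $p$ we have $E_{j+1} \le (1+2\delta)E_j$, so both $(p,j)$ and $(p,j+1)$ are among the indices considered. As $W$ is nonincreasing in $E$:
\[
(1+2\delta)^{-1}\, T_{p,E_{j+1}} \le T_{p,E} \le (1+2\delta)\, T_{p,E_j}.
\]
The ratio $j/\ln E$ lies between two positive constants that depend on $\delta$. The claim follows for large $p$ on choosing $\delta$ with $(1+\delta)(1+2\delta) < 1 + \varepsilon$.
\end{proof}

\section{Number of Limbs and Exponent Grouping} \label{sec:Limbs}

\subsection{The Worst-Case Budget}

For $L$ limbs of $p_c$ bits and the modulus $2^{-N}/\alpha$, the sufficient condition for worst-case accuracy in~\cite[Section~3]{Ly} reads:
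\[
L p_c \ge N + 2p - \log_2 \ufp(w_N), \qquad w_N = W_{p,E+N}(\alpha),
\]
where $\ufp(z) = 2^{\lfloor \log_2 z \rfloor}$. It is equivalent to $w_N \ge 2^{N + 2p - Lp_c}$. By Corollary~\ref{cor:law}(2), the fraction of constants that satisfy it is:
\begin{equation} \label{eq:Limbs}
\exp\bigl( -\lambda_p (E+N)\, 2^{N + 2p - Lp_c} \bigr) + O(\ln E/E).
\end{equation}
For large $p$, the transition occurs at a table width of:
\[
Lp_c \approx 3p + N + \log_2(E+N) - \log_2(\pi^2/4).
\]
In the main term of~\eqref{eq:Limbs}, each missing bit squares the probability of success. Well above the transition, each extra bit roughly halves the probability of failure.

\begin{Rem}
The equality $w_N = w_0$, verified by search in~\cite{Ly} for $\pi$ and $N \le 15$, is the typical behavior. By Corollary~\ref{cor:law}(4), its probability tends to $1$ when $E \to \infty$ and $N = o(E)$. \RemEnd
\end{Rem}

\subsection{Sharing an Entry Between Binades}

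Suppose that $M$ divides $E$, and that table entry $i$ serves the binades $Mi, \dots, Mi + M - 1$. For $x$ in this block, write $x_r = 2^{-Mi}x \in [1, 2^M)$. If the entry omits a tail of $\alpha$ of size at most $2^{-Mi-b}$, then the truncation error on $u$ is at most $2^{-b}x_r$. For inputs with $k \ge 1$, the relative truncation error is therefore at most $2^{-b}/V$, where:
\[
V = \min\Bigl\{ \frac{|x\alpha - k|}{x_r} : (x,k) \text{ is a pair},\ 1 \le x < 2^E \Bigr\}.
\]
The budget in~\cite[Section~5]{Ly} matches the largest truncation error with the smallest residual, which amounts to using $V \ge 2^{-M}W$. The two rarely occur together, and Theorem~\ref{thm:main} measures the difference.

\begin{Cor}[Grouped Exponents] \label{cor:group}
Let:
\[
\lambda'_p = \frac{2}{Q} \sum_{Q/2 \le m < Q} \varphi(2m) = \frac{6}{\pi^2}\, 2^p + O(p).
\]
If $E \to \infty$, $M \mid E$ and $M^2 \ln E = o(E)$, with $p \ge 2$ varying arbitrarily, then for every $t > 0$:
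\[
\PP\Bigl( \lambda'_p\, (2^M - 1)\, \frac{E}{M}\, V \ge t \Bigr) \longrightarrow e^{-t}.
\]
\end{Cor}

\begin{proof}
The formula for $\lambda'_p$ follows from~\eqref{eq:A} by partial summation.

In block $i$, the quantity minimized in $V$ is $2^{Mi}|\alpha - k/x|$. A minimizer has $|\alpha - k/x| \le V \le W \le 1/4$, so its center is below $1$. As in Lemma~\ref{lem:prim}(a), it is an integer multiple of a primitive pair $(x_0,k_0)$. This pair has the same center, so $x_0 > k_0 \ge 1$, and its block index is at most $i$. Hence $V$ is attained at a primitive pair.

It follows that $V \ge v$ exactly when the threshold $w(x) = v x_r$ has no hit. This threshold has size $\rho = 2^M Q v$, and:
\[
\Lambda = v\, \frac{E}{M} \sum_{j=0}^{M-1} 2^j \sum_{Q/2 \le m < Q} \frac{2m}{Q}\, \kappa(m) = v\, \frac{E}{M}\, (2^M - 1)\, \lambda'_p.
\]
Choose $v$ so that $\Lambda = t$. Then $\rho \asymp tM/E$, and the error term in Theorem~\ref{thm:main} tends to zero.
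\end{proof}

For large $p$, the scale of $V$ thus exceeds that of $2^{-M}W$ by the factor $\frac23 M/(1 - 2^{-M})$. In the regime of Corollary~\ref{cor:group}, grouping typically costs $M - \log_2 M + O(1)$ bits, where the uniform budget charges $M$. The leading-order saving is $3.4$ bits for $M = 16$ and $4.4$ bits for $M = 32$.

\section{Comparison with the Worst Cases of $\pi$} \label{sec:Pi}

Table~\ref{tab:pi} places the values of $w^*$ reported in~\cite{Ly} next to the two predictions for the mean.

\begin{table}[htbp]
\caption{Predicted and Actual Worst-Case Distances} \label{tab:pi}
\centering
\small
\begin{tabular}{lcccccc}
\toprule
Format & $p$ & $E$ & $2^{-p}/E$ & $\frac{\pi^2}{4}\, 2^{-p}/E$ & $w^*$ & $T$ \\
\midrule
binary32 & 24 & 128 & $4.66 \times 10^{-10}$ & $1.15 \times 10^{-9}$ & $1.03 \times 10^{-9}$ & $0.89$ \\
binary64 & 53 & 1024 & $1.08 \times 10^{-19}$ & $2.68 \times 10^{-19}$ & $2.98 \times 10^{-19}$ & $1.12$ \\
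\bottomrule
\end{tabular}
\end{table}

Under the independence model, distances at least this large would have probabilities $0.11$ and $0.06$, so $\pi$ would appear fortunate in both formats. The limit law gives $0.41$ and $0.33$, so by this measure $\pi$ is ordinary. Two samples cannot test a distribution, and their closeness to the mean is partly chance.

\section{Concluding Remarks} \label{sec:Rem}

For a uniformly random constant, the worst-case distance of a binary format is asymptotically exponential with rate $\lambda_p E$ as the number of binades grows, whatever the precision. The dependence between the inputs changes the leading order only through the density of primitive pairs, which tends to $4/\pi^2$.

\begin{enumerate}
\item \textbf{Individual Constants}: The results are metric. They predict the budget that a constant will need, but an implementation must still be certified by a search.
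\item \textbf{Explicit Error Terms}: We have not computed the implied constants. The figures in Sections~\ref{sec:Limbs} and~\ref{sec:Pi} are values of the main terms, and are not certified for $E = 128$ or $E = 1024$.
\item \textbf{Future Work}: The repulsion in Remark~\ref{rem:repel} lasts about $\log_2 E$ binades at the typical threshold. This suggests that the rate $\ln E/E$ in Corollary~\ref{cor:law}(2) is sharp, which we have not proved. Decimal formats also remain to be treated. There, dividing an input by $2$ or by $5$ may leave the format, so the notion of a primitive pair has to change.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BG} M. Bj\"orklund and A. Gorodnik, \emph{Poisson approximation and Weibull asymptotics in the geometry of numbers}, arXiv:2201.05116.

\bibitem{BDKMR} N. Brisebarre, D. Defour, P. Kornerup, J.-M. Muller, and N. Revol, \emph{A new range-reduction algorithm}, IEEE Trans. Comput. \textbf{54} (2005), 331--339.

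\bibitem{BHV} Y. Bugeaud, A. Haynes, and S. Velani, \emph{Metric considerations concerning the mixed Littlewood conjecture}, arXiv:0909.3923.

\bibitem{BM} Y. Bugeaud and N. Moshchevitin, \emph{Badly approximable numbers and Littlewood-type problems}, arXiv:0905.0830.

\bibitem{Cas} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{FN} B. Friedman and I. Niven, \emph{The average first recurrence time}, Trans. Amer. Math. Soc. \textbf{92} (1959), 25--34.

\bibitem{KL} G. Keller and C. Liverani, \emph{Rare events, escape rates and quasistationarity: some exact formulae}, J. Stat. Phys. \textbf{135} (2009), 519--534.

\bibitem{Ke} H. Kesten, \emph{Some probabilistic theorems on Diophantine approximations}, Trans. Amer. Math. Soc. \textbf{103} (1962), 189--217.

\bibitem{Ziv} L. Y. Lee, S. Hwang, and W. Lee, \emph{Ziv: a language for correctly rounded math libraries}, arXiv:2611.30346.

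\bibitem{Ly} T. Ly, \emph{A performance improvement of the Payne--Hanek range reduction algorithm}, arXiv:2609.35015.

\bibitem{Mu} J.-M. Muller, \emph{Elementary Functions: Algorithms and Implementation}, 3rd ed., Birkh\"auser, 2016.

\bibitem{Ng} K. C. Ng, \emph{Argument reduction for huge arguments: good to the last bit}, technical report, SunPro, 1992.

\bibitem{PH} M. Payne and R. Hanek, \emph{Radian reduction for trigonometric functions}, SIGNUM Newsletter \textbf{18} (1983), 19--24.

\bibitem{PS} Y. Peres and W. Schlag, \emph{Two Erd\H{o}s problems on lacunary sequences: chromatic number and Diophantine approximation}, Bull. London Math. Soc. \textbf{42} (2010), 295--300.

\bibitem{Sm} R. A. Smith, \emph{A continued-fraction analysis of trigonometric argument reduction}, IEEE Trans. Comput. \textbf{44} (1995), 1348--1351.

\end{thebibliography}

\end{document}
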